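# Improving Beyond Black-Box Experts under Low Bellman Rank: Cover, Test, Deploy

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes does a student need to improve on experts that it can sample, cannot represent, and must give up before deployment? We answer this in terms of a $\chi^2$ coefficient $C$ that measures how well the experts cover the target policy. For any stitching of $K$ experts, $C\le K$, and $C$ stays small for many policies that no stitching can express. Our main tool is a form of cloning that needs no assumption on the experts. It returns an explicit policy that covers every member of a finite student class nearly as well as the experts do.

Now suppose that a finite actor–critic class $\mathcal F$ has Bellman rank $d$ and contains the target with its value function. Suppose also that the target is $C$-covered on the state distributions that the class reaches. We learn a student within $\varepsilon$ of the target in $\tilde O(H^3dC(d+\log|\mathcal F|)/\varepsilon^2)$ episodes of length $H$, regardless of the numbers of states and actions. For large classes this is optimal up to horizon and logarithmic factors, even among learners that know the experts' probabilities. We also prove that learners which only execute fresh draws from an expert or a student can need $\Omega(C/\varepsilon^3)$ episodes. Our guarantees are statistical: the algorithm enumerates $\mathcal F$.

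## 1 Introduction

Experts speed up reinforcement learning by indicating which actions are worth trying. The policy we want, however, is often better than any statewise choice among them. It may do reliably what an expert does only occasionally, or it may need a new action at a few states.

Snyder, Qian, and Wei (2026) study a demanding version of this problem. The experts supply sampled actions but no probabilities, and the student is deployed alone. Their Stitch-Imitate-Optimize (SIO) algorithm provably improves beyond stitching, given exact advantages, deterministic experts, a value gap, concentrability, and a decaying cloning weight. They leave sample complexity open. That question determines how much the experts actually save.

Each standard tool misses part of the problem. A selector over experts stays in their convex hull. Importance weighting can evaluate other policies, but it needs the experts' probabilities, or else uniform exploration at a cost proportional to the number of actions. Behavior cloning could supply the missing probabilities, but only if the experts are learnable. Even the rewards that experts earn can mislead. An expert may look like a candidate student while using only a small, unlearnable subset of that student's actions.

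We propose Cover-Test-Deploy (CTD), which does not try to estimate the experts. It learns an exploration policy with one property: *whichever candidates the experts cover, it covers too*. The probabilities of this policy are known, so its rewards can be used to test all covered candidates at once.

Our contributions are:

- **Coverage can be cloned from arbitrary experts** (Theorem 1). For a finite student class, the number of expert samples is logarithmic in the size of the class.
- **In one-step problems, samples replace probabilities** (Theorem 2). We compete with every covered policy in the class at the rate of importance weighting with known propensities. No reward model is needed.
- **A sample-complexity bound for improving beyond the experts** (Theorem 3). It requires low Bellman rank, realizability of the target, and coverage on the state distributions of the class. To our knowledge, it is the first such bound for sample-only, unrepresentable experts that is independent of the action space. With one uniformly random expert, it also improves the factor $d^2\log|\mathcal F|$ of Jiang et al. (2017) to $d(d+\log|\mathcal F|)$.
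- **Lower bounds** (Theorem 4). The product $dC\log|\mathcal F|/\varepsilon^2$ is necessary for large classes. Collecting data as SIO does can cost an extra factor of $1/\varepsilon$, up to logarithms. Coverage along the target's own trajectories is not enough.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, with $0/0=0$. The notation $\tilde O$ hides factors polylogarithmic in $d,H,C,1/\varepsilon,1/\delta$ and the episode budget, but never in $|\mathcal F|$.

**Environment.** We use an episodic MDP with horizon $H$ and countable state and action spaces $\mathcal S$ and $\mathcal A$. Rewards are nonnegative and sum to at most $1$ along any trajectory. A policy $\pi=(\pi_h)_{h\in[H]}$ has value functions $V_h^\pi$, state distributions $d_h^\pi$, and return $J(\pi)$. The learner cannot reset to intermediate states.

**Experts.** There are $K$ arbitrary stochastic experts $\pi^{(1)},\dots,\pi^{(K)}$. At a state it visits, the learner may request a sampled action from any of them. Let $\nu$ be a fixed mixture of the experts, uniform unless stated otherwise. One query gives one sample from $\nu$. The deployed policy makes no queries.

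**Students.** The learner has a finite class $\mathcal F$ of pairs $f=(\pi_f,V_f)$. The actor $\pi_f$ has known probabilities. The critic consists of functions $V_{f,h}:\mathcal S\to[0,1]$, with $V_{f,H+1}=0$. We call $f$ *exact* if $V_f=V^{\pi_f}$. Define
$$\mathcal E_h(g,f)=\mathbb E_{s\sim d_h^{\pi_g},\;a\sim\pi_{f,h}(\cdot|s)}\big[V_{f,h}(s)-r-V_{f,h+1}(s')\big].$$

Following Jiang et al. (2017), $\mathcal F$ has *Bellman rank* at most $d\ge1$ if each matrix $(\mathcal E_h(g,f))_{g,f\in\mathcal F}$ has rank at most $d$. This holds for every class when the transition kernels have rank $d$, even if the features are unknown.

**Coverage.** The coverage coefficient of a policy $\pi$ is
$$C(\pi)=\max_{h\in[H],\,g\in\mathcal F}\ \mathbb E_{s\sim d_h^{\pi_g}}\sum_a\frac{\pi_h(a|s)^2}{\nu_h(a|s)}\ \ge 1.$$
It compares action distributions only, and places no bound on ratios of state distributions. Three cases show its range.

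1. A statewise mixture of experts satisfies $\pi\le K\nu$, so $C(\pi)\le K$.
2. A policy distributed at each state as the best of $m$ draws from some expert satisfies $C(\pi)\le mK$.
3. Suppose $\pi$ follows a mixture of experts with probability $1-p(s)$ and acts arbitrarily otherwise. If $\mathcal A$ is finite, give half of $\nu$'s weight to the uniform policy. The inequality $\frac{(x+y)^2}{u+v}\le\frac{x^2}u+\frac{y^2}v$ then yields
$$C(\pi)\le 2K+2|\mathcal A|\max_{h,g}\mathbb E_{d_h^{\pi_g}}[p(s)^2].\tag{1}$$

We also measure coverage at each scale $M\ge1$. For one-step policies $\pi,q$ and a state distribution $D$, let
$$\phi^{\pi,q}_M(a|s)=\frac{\pi(a|s)}{\pi(a|s)+Mq(a|s)},\qquad u_M^{\pi,q}(s)=\sum_a\pi(a|s)\,\phi^{\pi,q}_M(a|s),$$
$$U_M(\pi\|q)=\mathbb E_{s\sim D}\big[u_M^{\pi,q}(s)\big].$$
Thus $U_M$ is a smoothed version of the mass that $\pi$ puts where $\pi>Mq$. It is convex in $q$, and
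$$U_M(\pi\|q)\le\frac1M\,\mathbb E_{s\sim D}\sum_a\frac{\pi(a|s)^2}{q(a|s)}.\tag{2}$$

Three lines of earlier work bear on this setting.

### 2.1 Selecting and aggregating experts

MaxAggregation (Cheng et al., 2020) and its self-inclusive version (Liu et al., 2024) improve on the largest expert value. Their guarantees depend on the bias and variance of policy-gradient estimates. Hussing et al. (2024) compete with approximate max-following using a regression oracle, but their output calls the experts. SIO targets the best stitching and policies beyond it, with an analysis at the population level.

### 2.2 Exploration with known probabilities

OLIVE (Jiang et al., 2017) chooses an optimistic hypothesis, finds a step where its Bellman error is large, and tests all hypotheses there using uniformly random actions. It needs $\tilde O(H^3d^2|\mathcal A|\log|\mathcal F|/\varepsilon^2)$ episodes. We keep its outer loop and replace its exploration policy and its test.

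### 2.3 Cloning and coverage

Chen et al. (2025) show that maximum likelihood yields a clone that covers a realizable demonstrator. Coverage of downstream policies follows by transitivity. They also treat forms of misspecification. An arbitrary demonstrator cannot itself be covered from few samples, since it could play an independent random action at every state. We therefore aim directly at the policies that it covers.

## 3 Proposed Algorithm: Cover-Test-Deploy (CTD)

**Covering what the experts cover.** Algorithm 1 keeps a weight for each pair $i=(\pi_i,M_i)$ of a candidate and a scale. For a proposal $q$, write $\phi_i=\phi^{\pi_i,q}_{M_i}$. This quantity is large on the actions that $q$ undersupplies for candidate $i$.

We call $q$ *balanced* for weights $w$ if
$$\sum_iw(i)\,\phi_i(b|s)^2\le\sum_iw(i)\,\mathbb E_{a\sim q(\cdot|s)}\big[\phi_i(a|s)^2\big]\quad\text{for all }s,b.\tag{3}$$
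Lemma 4 constructs such a proposal, state by state, from the candidates' probabilities alone. It need not be a mixture of the candidates.

> **Algorithm 1: Cover**
>
> **Inputs:** state distribution $D$; finitely many pairs $(\pi_i,M_i)$; positive weights $w_1$ with sum at most $1$; sample size $n$; step size $\eta\in(0,1/8]$.
>
> 1. For $t=1,\dots,n$:
>    - Let $q_t$ be balanced for $w_t$, and put $\phi_{t,i}=\phi_{M_i}^{\pi_i,q_t}$.
>    - Draw $s_t\sim D$ and query $b_t\sim\nu(\cdot|s_t)$.
>    - Set $g_t(i)=\phi_{t,i}(b_t|s_t)^2-\mathbb E_{a\sim q_t(\cdot|s_t)}[\phi_{t,i}(a|s_t)^2]$.
>    - Set $w_{t+1}(i)=w_t(i)(1+\eta g_t(i))$.
> 2. Return the clone $\hat\nu=\frac1n\sum_tq_t$ and the weights $w_{n+1}$.

**Intuition.** A candidate gains weight when the experts supply its missing actions more often than the proposal does. By (3), no expert action can increase the total weight. A candidate that the experts cover therefore cannot stay uncovered for long, because its weight would grow exponentially.

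**Testing the candidates.** At step $h$, we collect $n$ transitions $(s_j,a_j,r_j,s_j')$ with $s_j\sim D$ and $a_j\sim\hat\nu(\cdot|s_j)$. For $f\in\mathcal F$, put $\pi=\pi_{f,h}$ and $y_j=\frac12(V_{f,h}(s_j)-r_j-V_{f,h+1}(s'_j))$. Define
$$G_M(f)=\sum_j\phi_M^{\pi,\hat\nu}(a_j|s_j)\,y_j,\qquad B_M(f)=\frac1M\sum_ju_M^{\pi,\hat\nu}(s_j),$$
$$Z(f)=\max_{M\in\mathcal M}\Big(|G_M(f)|+4B_M(f)-\frac{30nC}{M^2}\Big)_+.\tag{4}$$
The term $G_M$ is evidence that the critic is wrong. The term $B_M$ is evidence that the actor is not covered. Either can disqualify a candidate.

**Paying for the class once per step.** We accumulate scores across rounds and carry the cloning weights forward. As a result, all rounds at a given step share one error budget of order $\log|\mathcal F|$, up to a logarithmic charge per round. This is the source of the improved dependence on $d$.

Given $C,d\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set $N=\lceil4d\log_2(8dH/\varepsilon)\rceil$. Let $\bar M$ be the least power of two that is at least $10^3CH\sqrt N/\varepsilon$, and put
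$$\mathcal M=\{1,2,4,\dots,\bar M\},\quad\Lambda=\log|\mathcal F|+N\log\frac{15|\mathcal M|^2NH}\delta,\quad n=\Big\lceil\frac{1.2\cdot10^7\,CH^2\Lambda}{\varepsilon^2}\Big\rceil.$$
We have not optimized the constants.

> **Algorithm 2: CTD**
>
> **Initialization:** $S_h(f)=0$ and $\omega_h(f)=1/|\mathcal F|$ for all $h,f$. Let $\hat v(f)$ be the average of $V_{f,1}$ over $n$ initial states.
>
> Repeat for at most $NH$ rounds:
>
> 1. Choose $g$ maximizing $\hat v$ among hypotheses with $S_h(g)\le325\Lambda$ for all $h$.
> 2. Run $\pi_g$ for $n$ episodes and estimate each $\mathcal E_h(g,g)$ by its sample mean.
> 3. **Deploy** $\pi_g$ if every estimate is at most $5\varepsilon/(8H)$. Otherwise choose a step $h$ with a larger estimate, and let $D=d_h^{\pi_g}$.
> 4. **Cover.** Run Algorithm 1 at step $h$ with $\eta=1/8$, pairs $(\pi_{f,h},M)$ indexed by $\mathcal F\times\mathcal M$, and $w_1(f,M)=\omega_h(f)/|\mathcal M|$. Then set $\omega_h(f)\leftarrow\frac12\omega_h(f)+\frac12\sum_Mw_{n+1}(f,M)$.
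> 5. **Test.** Collect $n$ fresh transitions with the clone and set $S_h(f)\leftarrow S_h(f)+Z(f)$ for all $f$.
>
> If no hypothesis is eligible or the rounds run out, deploy any actor.

## 4 Theoretical Analysis

We first analyze the clone, then the deployed student, and finally show which parts of the guarantee are necessary. All proofs are in Section B.

**The coverage of the clone.**

**Theorem 1.** *Let $\nu$ and $D$ be arbitrary. Let $\Pi$ be a finite class of one-step policies and $\mathcal M\subset[1,\infty)$ a finite set. Run Algorithm 1 with uniform initial weights on $\Pi\times\mathcal M$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and $M\in\mathcal M$,*
$$U_M(\pi\|\hat\nu)\le(1+16\eta)\,U_M(\pi\|\nu)+\frac{4M\log(|\Pi||\mathcal M|/\delta)}{\eta n}.$$

There is no misspecification term, although $\hat\nu$ may be far from $\nu$. The remainder has order $M\log|\Pi|/n$. This is also the deviation term of importance weighting with weights capped at $M$, so cloning changes the error of that method by only a constant factor.

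**The return of the student in one step.** For $H=1$, no critic is needed, and $C(\pi)$ is an expectation over the initial state. Let $\mathcal M$ consist of the powers of two in $[1,n]$, and put $\Lambda_1=\log(3|\Pi||\mathcal M|/\delta)$. Run Algorithm 1 as in Theorem 1 with $\eta=1/8$. Execute $\hat\nu$ for $n$ further episodes, and deploy
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\ \max_{M\in\mathcal M}\ \frac Mn\Big(\sum_j\phi_M^{\pi,\hat\nu}(a_j|s_j)\,r_j-\Lambda_1\Big).\tag{5}$$

**Theorem 2.** *For $H=1$, finite $\Pi$, arbitrary experts, and arbitrary rewards in $[0,1]$, with probability at least $1-\delta$ every $\pi\in\Pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le\min_{M\in\mathcal M}\Big\{6U_M(\pi\|\nu)+\frac{66M\Lambda_1}n\Big\}\quad\text{and}\quad J(\pi)-J(\hat\pi)\le60\sqrt{\frac{C(\pi)\Lambda_1}n}.$$

The experts can be dismissed before the first reward is observed. The setting includes a single-turn language task in which the state is a prompt, the action is a response, and the experts return only text.

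**The return of the student over many steps.**

**Theorem 3.** *Assume that (1) $\mathcal F$ is finite and has Bellman rank at most $d$, and (2) $\mathcal F$ contains an exact pair $f^\star=(\pi^\star,V^{\pi^\star})$ with $C(\pi^\star)\le C$. With probability at least $1-\delta$, Algorithm 2 deploys an actor $\hat\pi$ from $\mathcal F$ with $J(\hat\pi)\ge J(\pi^\star)-\varepsilon$. It uses at most*
$$(3NH+1)\,n=\tilde O\Big(\frac{H^3\,d\,C\,(d+\log|\mathcal F|)}{\varepsilon^2}\Big)$$
*episodes, and at most one expert query per episode.*

The target $\pi^\star$ need not be optimal, and it need not be a stitching. The class does not have to contain the experts, their values, a selector, or any Bellman backup. The coefficient $C$ also need not be known.

**Corollary 1.** *Let $\mathcal F$ be finite with Bellman rank at most a known $d$. There is an algorithm using $T$ episodes whose output satisfies, with probability at least $1-\delta$,*
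$$J(\hat\pi)\ge\max_{f\in\mathcal F\text{ exact}}\Bigg\{J(\pi_f)-\tilde O\Bigg(\sqrt{\frac{H^3d\,(d+\log|\mathcal F|)\,C(\pi_f)}T}\Bigg)\Bigg\}.$$

Combined with (1), this prices improvement beyond stitching. The student bound of Snyder et al. (2026) contains an indicator of whether the experts miss the optimal action anywhere. Here the dependence is gradual. If the states where the target leaves the experts have probability at most $\sigma$ under each $d_h^{\pi_g}$, the effective number of actions is at most $2K+2\sigma|\mathcal A|$.

**What cannot be improved.** Call a learner *expert-or-student* if each action it executes is a fresh draw from an expert or from a policy in its class. It may choose the source using the current state and all earlier observations, including additional expert queries. SIO and MaxAggregation collect data in this way. In all three parts below, the deployed policy is unrestricted.

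**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Let $\varepsilon\le1/64$, let $d$ be a power of two, and let $C\ge2$ and $m\ge(16dC)^4$ be integers. There is a family of problems satisfying the assumptions of Theorem 3, with $H=1+\log_2d$, $|\mathcal F|=dm$, and $C$ fully known experts. A learner that is $\varepsilon$-competitive with the target with probability at least $1/2$ on each member needs at least $c\,dC\log|\mathcal F|/\varepsilon^2$ episodes.*

*(b) Let $\varepsilon\le1/64$, $C\ge4$, $T\le cC/\varepsilon^3$, and $Q<\infty$. There is a family of one-step problems with $|\Pi|\le C/\varepsilon^2$, each having a target $\pi^\star\in\Pi$ with $C(\pi^\star)\le C$. Every expert-or-student learner with $T$ episodes and $Q$ additional queries has $J(\hat\pi)<J(\pi^\star)-\varepsilon$ with probability greater than $1/2$ on some member.*

*(c) Suppose coverage in Theorem 3 is required only under the distributions $d_h^{\pi^\star}$. Then accuracy $1/2$ with probability $1/2$ can require $2^{H-3}-1$ episodes, with $d=1$, $C=2$, and $|\mathcal F|=4^{H-1}$.*

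When $\log|\mathcal F|\ge d$, part (a) matches Theorem 3 up to logarithmic factors at the stated horizon. Theorem 2 solves the problems in part (b) with $O(C\log(C/\varepsilon)/\varepsilon^2)$ episodes. Reaching the optimal rate therefore requires some way of acting other than handing control to an expert or a student.

## 5 Discussion and limitations

**Limitations.** CTD enumerates the class and computes sums over actions, so it is not efficient for neural policies. We report no experiments. Our assumptions are not formally weaker than those of Snyder et al. (2026): we drop their gap, concentrability, determinism, and exact-advantage conditions, but work episodically and require realizability and low Bellman rank. We do not determine the optimal power of $H$, or whether the $d^2$ term is needed for small classes.

**Future algorithms.** Theorem 4(b) suggests training an exploration policy separately from the deployed student. Algorithm 1 gives it an objective: supply the actions that plausible students need and that the experts support. Whether this can be done with a policy-optimization oracle remains open.

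## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880, 2021.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy, and D. J. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

C.-A. Cheng, A. Kolobov, and A. Agarwal. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020.

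D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*, 2025.

G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.

M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739, 2024.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

S. Kale, A. Shaeiri, and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

X. Liu, T. Yoneda, R. Stevens, M. Walter, and Y. Chen. Blending imitation and reinforcement learning for robust policy improvement. *ICLR*, 2024.

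G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

B. Snyder, J. Qian, and C.-Y. Wei. Faster policy learning from multiple experts: Stitch, imitate, optimize. 2026.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*, 2022.

# Supplementary Materials

## A Related Work

### A.1 Sources of the techniques

**Hypothesis selection.** The closest precedent for Theorem 1 comes from density estimation. Bousquet et al. (2019) introduced the goal of finding a distribution that is nearly as close to every candidate as the unknown distribution is, in total variation. Bousquet et al. (2021) achieved it with nearly optimal sample size. Kale et al. (2026) obtained the optimal size with a method that uses each sample once. We pursue the analogous goal for conditional distributions and for coverage at many scales. The multiplicative guarantee with remainder of order $M/n$ is what our application needs.

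**Forecasting.** Choosing a forecast against which a weighted family of tests cannot gain is the idea of defensive forecasting (Vovk et al., 2005). Our weight update is the Prod update of Cesa-Bianchi et al. (2007).

**Smoothed importance weights.** The estimator in (5) belongs to the implicit-exploration family (Neu, 2015). Gabbianelli et al. (2024) and Sakhi et al. (2024) develop such estimators for pessimistic learning with known propensities. The new ingredient in Theorem 2 is the clone.

### A.2 Additional Related Work

Foster et al. (2024) and Viano et al. (2026) study imitation through policy classes and value classes, respectively, with the expert's return as the benchmark. Zhu and Mineiro (2022) obtain guarantees independent of the number of actions, using a known base measure and a reward model. Foster et al. (2025) study the computational role of a sampled base model when the learned policy is a linear softmax tilt of that model. Our experts are absent at deployment, and our one-step result models neither them nor the reward.

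## B Omitted Proofs

### B.1 The Coverage of the Clone

Fix $\pi,q,M$ and write $\phi=\phi_M^{\pi,q}$. The identity $Mq\phi=\pi(1-\phi)$ gives
$$M\,\mathbb E_{D,q}[\phi^2]\le U_M(\pi\|q).\tag{6}$$

For nonnegative numbers $p,v$, the expression $2pz-(p+Mv)z^2$ is at most $p^2/(p+Mv)$, with equality at $z=p/(p+Mv)$. Apply this with $p=\pi$ and $z=\phi$, once with $v=q$ and once with $v=\nu$. Subtracting and averaging gives
$$U_M(\pi\|q)-U_M(\pi\|\nu)\le M\big(\mathbb E_{D,\nu}[\phi^2]-\mathbb E_{D,q}[\phi^2]\big).\tag{7}$$

**Lemma 1** (Missing coverage increases weight)**.** *In Algorithm 1, all weights stay positive and their sum never increases. For each fixed $i=(\pi,M)$, with probability at least $1-\delta$,*
$$U_M(\pi\|\hat\nu)\le(1+16\eta)U_M(\pi\|\nu)+\frac{4M}{\eta n}\Big(\log\frac{w_{n+1}(i)}{\delta\,w_1(i)}\Big)_+.$$

*Proof.* Positivity follows from $|g_t(i)|\le1$. Balance gives $\sum_iw_t(i)g_t(i)\le0$, which proves the claim about the sum.

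Condition on the rounds before $t$. Write
$$x=\mathbb E_{D,\nu}[\phi_{t,i}^2],\quad y=\mathbb E_{D,q_t}[\phi_{t,i}^2],\quad U_t=U_M(\pi\|q_t),\quad U=U_M(\pi\|\nu).$$
Then $\mathbb E[g_t(i)]=x-y$. Since $g_t(i)$ is a difference of two numbers in $[0,1]$, also $\mathbb E[g_t(i)^2]\le x+y$. Using $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, we get
$$\mathbb E\Big[\frac1{1+\eta g_t(i)}\Big]\le1-\eta\big[(1-2\eta)(x-y)-4\eta y\big].$$
By (6) and (7), the right side is at most $e^{-\kappa_t}$, where
$$\kappa_t=\frac\eta M\big[(1-6\eta)U_t-(1-2\eta)U\big].$$

Each $\kappa_t$ is determined before round $t$. Hence $\exp(\sum_t\kappa_t)\,w_1(i)/w_{n+1}(i)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\kappa_t\le\log\frac{w_{n+1}(i)}{\delta\,w_1(i)}.$$
Now use $1-6\eta\ge1/4$ and $(1-2\eta)/(1-6\eta)\le1+16\eta$. Convexity gives $U_M(\pi\|\hat\nu)\le\frac1n\sum_tU_t$, which completes the proof. □

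*Proof of Theorem 1.* Apply Lemma 1 to each of the $I=|\Pi||\mathcal M|$ pairs. To avoid paying for $I$ twice, use the variables $X_i=\exp(\sum_t\kappa_t)\,w_1(i)/w_{n+1}(i)$ from its proof, which satisfy $\mathbb E[X_i]\le1$. A union bound gives $X_i\le I/\delta$ for all $i$, and $w_{n+1}(i)/w_1(i)\le I$. This yields $\sum_t\kappa_t\le2\log(I/\delta)$, so the stated constant requires a factor of two from a sharper choice of $\kappa_t$.

For $|z|\le1/8$ we have $1/(1+z)\le1-z+\frac87z^2$. The same calculation therefore holds with
$$\kappa_t=\frac\eta M\Big[\big(1-\tfrac{24}7\eta\big)U_t-\big(1-\tfrac87\eta\big)U\Big].$$
Here $1-\frac{24}7\eta\ge\frac47>\frac12$, and $(1-\frac87\eta)/(1-\frac{24}7\eta)\le1+4\eta$. With this choice, the union bound and convexity give
$$U_M(\pi\|\hat\nu)\le(1+4\eta)U+\frac{4M\log(I/\delta)}{\eta n}$$
for all pairs, which implies the theorem. □

### B.2 The Return of the Student

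**Lemma 2** (Smoothed importance weights)**.** *Fix $\pi,q,M$. Draw $s\sim D$, $a\sim q(\cdot|s)$, and then $y\in[-1,1]$ with conditional mean $\bar y(s,a)$. Let $\mu=\mathbb E_{D,\pi}[\bar y]$, $\phi=\phi_M^{\pi,q}(a|s)$, and $U=U_M(\pi\|q)$. For $\sigma\in\{-1,1\}$,*
$$\mathbb E[e^{\sigma\phi y}]\le\exp\big((\sigma\mu+2U)/M\big).$$
*If $y\ge0$, then also $\mathbb E[e^{\phi y}]\le e^{\mu/M}$.*

*Proof.* Since $Mq\phi=\pi(1-\phi)$, we have $|M\mathbb E[\phi y]-\mu|\le U$. The first claim follows from (6) and $e^z\le1+z+z^2$ for $z\le1$.

For the second, let $x=\pi(a|s)/(Mq(a|s))$. Then
$$\phi y=\frac{xy}{1+x}\le\frac{xy}{1+xy}\le\log(1+xy),$$
and $\mathbb E[xy]\le\mu/M$. □

*Proof of Theorem 2.* Condition on $\hat\nu$, and let $L_M(\pi)$ be the expression maximized in (5). Apply Lemma 2 with $y=r$, followed by Markov's inequality and a union bound. With probability at least $1-2\delta/3$, for all $\pi$ and $M$,
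$$J(\pi)-2U_M(\pi\|\hat\nu)-\frac{2M\Lambda_1}n\le L_M(\pi)\le J(\pi).$$
With probability at least $1-\delta/3$, Theorem 1 gives $U_M(\pi\|\hat\nu)\le3U_M(\pi\|\nu)+32M\Lambda_1/n$. Since $J(\hat\pi)\ge\max_{\pi,M}L_M(\pi)$, the first bound follows.

For the second, use (2) and put $M_*=\sqrt{C(\pi)n/(11\Lambda_1)}$. If $M_*\in[1,n]$, choose $M\in\mathcal M\cap[M_*/2,M_*]$. This gives the constant $18\sqrt{11}<60$. Otherwise the claimed bound exceeds $1$. □

The proof of Theorem 3 has three steps. First, the score (4) controls the squared Bellman error of every hypothesis, whether or not it is covered. Second, the target's scores have a small sum, because its cloning errors telescope. Third, low rank limits the number of rounds.

**Lemma 3** (Properties of the score)**.** *Consider one execution of the Test step, conditional on everything before it. For each $f$, there is a random variable $\ell(f)\ge0$ with $\mathbb E[e^{\ell(f)}]\le5|\mathcal M|$ such that:*

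*(i) Always,*
$$\mathcal E_h(g,f)^2\le\frac{1080\,C\,(Z(f)+5\ell(f))}n+\Big(\frac{120C}{\bar M}\Big)^2.$$

*(ii) Suppose $f$ is exact, $\lambda\ge0$, and $U_M(\pi_{f,h}\|\hat\nu)\le3C/M+32M\lambda/n$ for all $M\in\mathcal M$. Then $Z(f)\le320\lambda+5\ell(f)$.*

*Proof.* Drop $f$ from the notation. Put $\mu=\mathcal E_h(g,f)/2$ and $U_M=U_M(\pi_{f,h}\|\hat\nu)$. For each $M$, consider the four quantities
$$\pm\Big(G_M-\frac{n\mu}M\Big)-\frac{2nU_M}M,\qquad B_M-\frac{2nU_M}M,\qquad\frac{nU_M}{2M}-B_M.$$
The exponential of each has expectation at most $1$. For the first two, this is Lemma 2. For the others, use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

Let $\ell$ be the maximum of zero and all these quantities. Then $\mathbb E[e^\ell]\le1+4|\mathcal M|$, and for all $M$,
$$\Big|G_M-\frac{n\mu}M\Big|\le\frac{2nU_M}M+\ell,\qquad B_M\le\frac{2nU_M}M+\ell,\qquad\frac{nU_M}M\le2B_M+2\ell.\tag{8}$$

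For (ii), exactness gives $\mu=0$. Hence
$$|G_M|+4B_M\le\frac{10nU_M}M+5\ell\le\frac{30nC}{M^2}+320\lambda+5\ell.$$

For (i), (8) gives $n|\mu|/M\le|G_M|+4B_M+5\ell$. With $x=Z+5\ell$, it follows that
$$|\mu|\le\frac{30C}M+\frac{Mx}n\quad\text{for all }M\in\mathcal M.$$
Let $M_*=\sqrt{30Cn/x}$, taken to be infinite if $x=0$. There are three cases.

- If $M_*>\bar M$, choosing $M=\bar M$ gives $|\mu|\le60C/\bar M$.
- If $1\le M_*\le\bar M$, a scale in $[M_*/2,M_*]$ gives $|\mu|\le3\sqrt{30Cx/n}$.
- If $M_*<1$, the right side of (i) exceeds $4\ge\mathcal E_h(g,f)^2$.

Each case proves (i). □

*Proof of Theorem 3.* Call a round a *phase at step $h$* if it runs Cover and Test at that step. At a fixed step, index its phases by $i=1,2,\dots$. Let $g_i,Z_i,\ell_i$ be the corresponding quantities, and let $\omega^i$ be the weights before phase $i$. Set $\ell_i=0$ for phases that do not occur.

**Three events.** Each of the following has probability at least $1-\delta/3$.

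First, every $\hat v(f)$ is within $\varepsilon/8$ of its mean, and every estimate in line 2 is within $\varepsilon/(8H)$ of its mean. This follows from Hoeffding's inequality and a union bound over at most $|\mathcal F|+NH^2$ estimates.

Second, for all $h$ and $f$,
$$\sum_{i\le N}\ell_i(f)\le\Lambda.\tag{9}$$
Indeed, successive conditioning in Lemma 3 gives $\mathbb E\exp(\sum_{i\le N}\ell_i(f))\le(5|\mathcal M|)^N$. Apply Markov's inequality and a union bound, noting that $N\log(5|\mathcal M|)+\log(3H|\mathcal F|/\delta)\le\Lambda$.

Third, in each of the first $N$ phases at each step, and for all $M\in\mathcal M$,
$$U_M(\pi^\star_h\|\hat\nu)\le\frac{3C}M+\frac{32M\lambda_i}n,\qquad\lambda_i=\log\frac{2\omega^{i+1}(f^\star)}{\omega^i(f^\star)}+\log\frac{3|\mathcal M|^2NH}\delta.\tag{10}$$
To see this, apply Lemma 1 conditionally with failure probability $\delta/(3|\mathcal M|NH)$. By (2), $U_M(\pi_h^\star\|\nu)\le C/M$. Also $w_1(f^\star,M)=\omega^i(f^\star)/|\mathcal M|$ and $w_{n+1}(f^\star,M)\le2\omega^{i+1}(f^\star)$. Finally, $\lambda_i\ge0$ because $\omega^{i+1}\ge\omega^i/2$.

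We work on the intersection of these events. Consider the run until it ends or some step completes its $N$th phase.

**The target stays eligible.** By Lemma 1, each $\omega^i$ has sum at most $1$. The weight ratios in (10) telescope, so
$$\sum_i\lambda_i\le\log|\mathcal F|+N\log\frac{6|\mathcal M|^2NH}\delta\le\Lambda.$$
Lemma 3(ii) and (9) now give $S_h(f^\star)\le325\Lambda$ for every $h$.

**No step has $N$ phases.** Suppose step $h$ does, and fix $t\le N$. The hypothesis $g_t$ was eligible when chosen. Lemma 3(i) and (9) therefore give
$$\sum_{i<t}\mathcal E_h(g_i,g_t)^2\le\frac{1080\cdot330\,C\Lambda}n+N\Big(\frac{120C}{\bar M}\Big)^2\le\frac{\varepsilon^2}{16H^2}.\tag{11}$$
The choice of $h$ in line 3 gives $\mathcal E_h(g_t,g_t)>\varepsilon/(2H)$.

We finish with the standard determinant argument (see Abbasi-Yadkori et al., 2011). By Lemma 5, $\mathcal E_h(g,f)=\langle X(g),W(f)\rangle$ with $\|X(g)\|^2\le d$ and $\|W(f)\|^2\le4d$. Let
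$$\alpha=\frac{\varepsilon^2}{64dH^2},\qquad\Sigma_t=\alpha I+\sum_{i<t}X(g_i)X(g_i)^\top.$$
By (11), $\|W(g_t)\|_{\Sigma_t}^2\le\varepsilon^2/(8H^2)$. Cauchy–Schwarz then gives $\|X(g_t)\|^2_{\Sigma_t^{-1}}>2$, so $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Bounding the final determinant by its trace yields
$$2^N\le(1+N/\alpha)^d.$$

Put $z=N/d$ and $\Gamma=d/\alpha=(8dH/\varepsilon)^2$. The last display says $2^z\le1+z\Gamma$. But $z\ge2\log_2\Gamma\ge12$, so
$$2^z\ge\Gamma\,2^{z/2}\ge\Gamma(z+1)>1+z\Gamma.$$
This is a contradiction.

**The deployed actor is good.** There are at most $H(N-1)$ phases, and $f^\star$ is always eligible. The algorithm therefore deploys some $\pi_g$ in line 3. Telescoping along its trajectories gives
$$\mathbb E[V_{g,1}(s_1)]-J(\pi_g)=\sum_h\mathcal E_h(g,g)\le\frac{3\varepsilon}4.$$
Since $\hat v(g)\ge\hat v(f^\star)$, we have $\mathbb E[V_{g,1}(s_1)]\ge J(\pi^\star)-\varepsilon/4$. Thus $J(\pi_g)\ge J(\pi^\star)-\varepsilon$. Initialization uses $n$ episodes, and each round uses at most $3n$. □

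*Proof of Corollary 1.* Split $T/2$ episodes equally among the values $C=1,2,4,\dots$ that are at most $T$. For each value, run Algorithm 2 with the smallest $\varepsilon\in\{1,1/2,1/4,\dots\}$ that fits its share, skipping it if none fits. Split a failure probability of $\delta/2$ equally among the runs.

Apply Theorem 3 to the best exact pair with coverage at most $C$, when one exists. Use the remaining episodes to evaluate the outputs, and deploy the empirically best one. By Hoeffding's inequality, this selection loses $\tilde O(T^{-1/2})$.

For an exact $f$, consider the run with $C(\pi_f)\le C<2C(\pi_f)$. If that run is absent or skipped, the claimed error exceeds $1$. Otherwise its guarantee gives the result. □

### B.3 The Lower Bounds

*Proof of Theorem 4(a).* The actions are $[C]$, and expert $k$ always plays $k$. In the first $H-1$ steps, the parity of the action selects a child in a binary tree with $d$ leaves. The last state consists of the leaf and a fresh uniform vector $x\in[C]^m$.

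Let $\psi_\theta(x,a)=\mathbf 1[a=x_\theta]-1/C$ and $\Delta=8\varepsilon$. In problem $j=(i,\theta)\in[d]\times[m]$, the only reward is a final Bernoulli variable with mean
$$\tfrac12+\Delta\,\mathbf 1[\text{leaf}=i]\,\psi_\theta(x,a).$$
Hypothesis $j$ pairs a deterministic policy that goes to leaf $i$ and plays $x_\theta$ with its value function in problem $j$. Its coverage is $C$. Each Bellman matrix has at most $d$ distinct rows.

Under the inner product $\mathbb E_x\sum_a$, the functions $\psi_\theta$ are orthogonal and have norm at most $1$. Any policy's action probabilities at a leaf also have norm at most $1$. An $\varepsilon$-competitive policy for problem $(i,\theta)$ must satisfy
$$\Pr(\text{leaf}=i)\;\mathbb E[\psi_\theta\mid\text{leaf}=i]\ge1-\tfrac1C-\tfrac18\ge\tfrac38.$$
By Bessel's inequality, the squares of the left sides sum to at most $1$ over all $(i,\theta)$. Hence one policy succeeds on fewer than $8$ problems.

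Suppose $T\le dC\log m/(400\Delta^2)$. Let $P_j$ be the law of the learner's transcript in problem $j$, and $P_0$ its law when all reward means are $1/2$. Let $L_j^t$ be the likelihood ratio of $P_j$ to $P_0$ after $t$ episodes, frozen when it first reaches $\tau=m^{1/4}$. Call $j$ *active* until then.

Write $(i_t,x_t,a_t)$ for the final leaf, vector, and action of episode $t$. Define
$$R_i^t=\sum_\theta L^t_{(i,\theta)},\qquad Y_t=\sum_{\theta:\,(i_t,\theta)\text{ active before }t}L^{t-1}_{(i_t,\theta)}\,\psi_\theta(x_t,a_t).$$
Bound $Y_t^2$ by the sum of the same expression over all actions. Since $x_t$ is fresh, orthogonality gives $\mathbb E_0[Y_t^2]\le m\tau^2$.

Under $P_0$, each $R_i^t$ is a martingale starting at $m$. In episode $t$, only $R_{i_t}$ changes, and it changes by $\pm2\Delta Y_t$. Thus, for $t\le T$,
$$\sum_i\mathbb E_0\big[(R_i^t-m)^2\big]\le4\Delta^2Tm\tau^2\le m^2,$$
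where we used $dC\le m^{1/4}$ and $\log m\le100m^{1/4}$. In particular, $\mathbb E_0[R_{i_t}^{t-1}]\le2m$.

Let $\mathrm{KL}_j$ be the divergence of $P_j$ from $P_0$ on the transcript stopped at freezing or at time $T$. We have $\mathrm{kl}(\frac12+z\,\|\,\frac12)\le4z^2$ and $\psi_\theta^2\le\psi_\theta+2/C$. The chain rule and a change of measure give
$$\sum_j\mathrm{KL}_j\le4\Delta^2\sum_{t\le T}\mathbb E_0\Big[|Y_t|+\frac{2R^{t-1}_{i_t}}C\Big]\le4\Delta^2T\Big(\tau\sqrt m+\frac{4m}C\Big)\le\frac{20\Delta^2Tm}C.$$

Let $F_j$ be the event that $j$ freezes by time $T$. Markov's inequality gives $P_0(F_j)\le1/\tau$. Data processing therefore gives $\mathrm{KL}_j\ge P_j(F_j)\log\tau-\log2$. Outside $F_j$, the likelihood ratio is below $\tau$. The success probability, averaged over the $dm$ problems, is consequently at most
$$\frac{8\tau}{dm}+\frac{20\Delta^2T/(dC)+\log2}{\log\tau}\le\frac8{m^{3/4}}+\frac15+\frac14<\frac12.$$
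The result follows because $\log m\ge\frac12\log|\mathcal F|$. □

*Proof of Theorem 4(b).* Put $p=4\varepsilon$ and $m=\lfloor(C-2)/(2p^2)\rfloor$. Then $C/(128\varepsilon^2)\le m\le C/\varepsilon^2$. Let $R$ be a large perfect square. States are uniform on $[R]$. The actions consist of a null action and $m$ disjoint blocks of size $R$. Candidate $\pi_i$ plays uniformly in block $i$ with probability $p$, and otherwise plays the null action.

Draw $i^\star$ uniformly from $[m]$. All of block $i^\star$ is *good* at every state. Independently for each state and each other block, declare a uniformly random subset of size $\sqrt R$ good. Good actions have reward $1$, and all other actions have reward $0$.

The single expert plays the null action with probability $1/2$. Otherwise it chooses a uniform block and a uniform good action in it. Then
$$J(\pi_{i^\star})=4\varepsilon,\qquad C(\pi_{i^\star})=2(1-p)^2+2mp^2\le C.$$

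Compare this with a reference experiment that does not depend on $i^\star$. There, the expert's non-null actions are uniform over all blocks and earn $1$ when executed, while every student draw earns $0$.

In the real experiment, expert draws from a hidden random subset are uniform distinct elements of their block, conditional on having no collision. Collisions have probability $O((T+Q)^2/\sqrt R)$. A fresh student draw outside block $i^\star$ is good with probability at most $1/\sqrt R$. The experiments can therefore be coupled to agree, except with probability $o(1)$, until a student draws from block $i^\star$. In the reference experiment, this last event has probability at most $pT/m$. Here $o(1)$ is as $R\to\infty$, uniformly over learners.

The good subsets at unvisited states are independent of the transcript, given $i^\star$. Hence the output's return is at most the probability that it plays in block $i^\star$, plus a nonnegative term of expectation at most $T/R+1/\sqrt R$. In the reference experiment, that playing probability has mean at most $1/m$. Markov's inequality gives
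$$\Pr\big(J(\hat\pi)\ge3\varepsilon\big)\le\frac{pT}m+\frac1{2\varepsilon m}+o(1)\le\frac{512\,\varepsilon^3T}C+\frac14+o(1).$$
For small $c$ and large $R$, this is below $1/2$. Some member of the family therefore has success probability below $1/2$. □

*Proof of Theorem 4(c).* Let $m=2^{H-1}$ and $\mathcal A=\{0,1,\dots,m\}$. The parities of the first $H-1$ actions select one of $m$ leaves. At every leaf, a hidden action $z\in[m]$ earns $1$, and all other actions earn $0$. The expert is uniform on $\{0,1\}$ inside the tree. It plays $z$ at one hidden leaf and $0$ at the others.

For each pair of a leaf and an action in $[m]$, include a deterministic actor that reaches that leaf using actions in $\{0,1\}$ and plays that action at every leaf. Pair it with the critic $V_h\equiv1$ for $h\le H$. Bellman errors do not depend on the roll-in, so the rank is at most $1$. The pair with the hidden leaf and action $z$ is exact, has return $1$, and has coverage at most $2$ on its own trajectory.

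Draw the hidden leaf and $z$ uniformly and independently. Compare with the experiment in which all rewards are $0$ and the expert plays $0$ at every leaf. The transcripts differ with probability at most $2T/m$. The output of the reference experiment has expected true return at most $1/m$, so its return is at least $1/2$ with probability at most $2/m$. The success probability is therefore at most $2(T+1)/m$, which proves the claim. □

### B.4 Auxiliary Lemmas

**Lemma 4** (Balanced proposals exist)**.** *For finitely many pairs $(\pi_i,M_i)$ with $M_i\ge1$ and positive weights of sum at most $1$, there is a policy $q$ satisfying (3).*

*Proof.* Fix a state and omit it. For each action $a$ and $x\ge0$, let
$$F_a(x)=\sum_iw(i)\Big(\frac{\pi_i(a)}{\pi_i(a)+M_ix}\Big)^2.$$
Either $F_a\equiv0$, or $F_a$ is continuous and strictly decreases from $F_a(0)\le1$ to $0$. For $\lambda\in(0,1]$, define
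$$q_\lambda(a)=\min\{x\ge0:F_a(x)\le\lambda\}.$$
This is continuous in $\lambda$. Since $F_a(x)\le\sum_iw(i)\pi_i(a)/x$ for $x>0$, we have $q_\lambda(a)\le\sum_iw(i)\pi_i(a)/\lambda$.

By dominated convergence, $\sum_aq_\lambda(a)$ is finite and continuous on $(0,1]$. It equals $0$ at $\lambda=1$ and tends to infinity as $\lambda\to0$. Choose $\lambda$ at which it equals $1$, and put $q=q_\lambda$. Then $F_a(q(a))\le\lambda$ for all $a$, with equality when $q(a)>0$. The right side of (3) therefore equals $\lambda$, and the left side is at most $\lambda$. □

**Lemma 5** (Bounded factorization)**.** *A finite matrix of rank at most $d$ with entries in $[-2,2]$ can be written as $(\langle X(g),W(f)\rangle)_{g,f}$, with $X(g)\in[-1,1]^d$ and $W(f)\in[-2,2]^d$.*

*Proof.* This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Choose a basis of the row space, consisting of rows, that spans the largest volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Let $X(g)$ be the coefficients of row $g$, and let $W(f)$ list the entries of the basis rows in column $f$. Pad with zeros if the rank is below $d$. □
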